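# Disconnecting graphs by removing vertices: a fourth-root approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deleting a minimum number of vertices from a graph so that every remaining component has at most $c$ vertices, where $c$ is part of the input. For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm with approximation ratio $O(c^{1/4+\varepsilon})$. Earlier methods yield $O(\sqrt{c\log c})$. If the Dense versus Random conjecture for hypergraphs holds, the exponent $1/4$ cannot be lowered.

*Keywords and Phrases:* approximation algorithms, confluent flows, graph partitioning, vertex separators.

## 1 Introduction

Let $G=(V,E)$ be a graph and let $c\ge1$ be an integer, the *capacity*. A set $Y\subseteq V$ is *feasible* if each component of $G-Y$ has at most $c$ vertices. Problem DG asks for a smallest feasible set, whose size we denote by $\mathrm{opt}(G,c)$. It is also known as the $k$-separator problem and as component order connectivity.

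OOSTEN, RUTTEN and SPIEKSMA (2007) studied a polytope associated with DG. One of their applications is the decomposition of a constraint matrix into bordered block diagonal form (BORNDÖRFER, FERREIRA and MARTIN, 1998). In that application the capacity is large: their main experiments take $c$ close to $|V|/2$ or $|V|/4$. It is therefore natural to ask how well DG can be solved in time polynomial in both $|V|$ and $c$.

BEN-AMEUR, MOHAMED-SIDI and NETO (2015) give a $(c+1)$-approximation. LEE (2019) obtains the ratio $O(\log c)$, but needs either time exponential in $c$ or permission to exceed the capacity. His bicriteria algorithm readily gives a true ratio of $O(\sqrt{c\log c})$ in polynomial time (see section 2). He also shows that a polylogarithmic ratio in polynomial time would carry over to the densest $k$-subgraph problem.

The same square root occurs for small set vertex expansion (CHLAMTÁČ, DINITZ and MAKARYCHEV, 2017) and for hypergraph bisection (RÄCKE, SCHWARTZ and STOTZ, 2018). CHLAMTÁČ *et al.* (2017) reach the exponent $1/4$ for the bipartite problem of choosing $k$ sets with smallest union. There, each object is cut off by one prescribed set of vertices. In a general graph a vertex can be cut off in exponentially many ways, possibly far from where it lies. We show that the exponent $1/4$ can nevertheless be attained.

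THEOREM 1. *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm that, given $G$ and $c$, returns a feasible set. With probability at least $1/2$, this set has size $O(c^{1/4+\varepsilon})\cdot\mathrm{opt}(G,c)$.*

THEOREM 2. *Assume the Dense versus Random conjecture for hypergraphs, in the form stated in section 5. Then there is no $\varepsilon>0$ for which DG has a randomized polynomial-time $O(c^{1/4-\varepsilon})$-approximation.*

Theorem 1 is the main contribution. Theorem 2 is a short adaptation of the lower bound of CHLAMTÁČ *et al.* (2017).

The idea of the algorithm is as follows. An optimal solution cuts off an unknown set $Z$. We build polynomially many weightings $\omega$ of the vertices and try to route flow out of each. A failed attempt exposes a useful cut. If all attempts succeed, we use the flows to increase $\omega(Z)^2/\omega(V)$ repeatedly by a polynomial factor, which cannot continue for long.

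Guessing a few vertices of the optimum, and alternating between the two sides of the cut, are ideas from BHASKARA *et al.* (2010) and CHLAMTÁČ *et al.* (2017). Two constructions allow us to use them in general graphs. One is a product operation that routes entire groups of vertices together. The other shows that each vertex either has a well-spread flow or has a controlled set of places where its paths can be intercepted. We also use the confluent flows of CHEN *et al.* (2007), and region growing as in GARG, VAZIRANI and YANNAKAKIS (1996).

Section 2 reduces Theorem 1 to a single phase. Section 3 develops the routing procedures, and section 4 describes and analyses the phase. Section 5 proves Theorem 2, and section 6 concludes.

## 2 Reduction to a single phase

We use the following result.

THEOREM 3 (LEE, 2019). *Given $G$, $c$ and $0<\eta<1/2$, one can delete, in polynomial time, $O(\eta^{-1}\log(c+1))\cdot\mathrm{opt}(G,c)$ vertices so that every component has at most $c/(1-2\eta)$ vertices.*

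For $\eta\le1/4$, each oversized component can be repaired with $O(\eta c)$ further deletions, and each contains a vertex of the optimum. Balancing the two terms gives the ratio $O(\sqrt{c\log c})$ mentioned above.

A *$(t,m)$-pocket* is a pair $X\subseteq Z\subseteq V$ with $|X|\le t$ and $|Z|=m$, such that no edge joins $Z\setminus X$ to $V\setminus Z$. Fix $0<\varepsilon\le1/4$. For a graph with $n$ vertices put
$$K=n^{\varepsilon},\qquad \gamma=\lceil n^{1/4}K\rceil,\qquad p=\gamma t,\qquad \lambda=m/p .$$
Thus $\gamma^4\ge nK^4$.

We write $x\lesssim y$ if $x\le C(\ln n)^Cy$ for an absolute constant $C$. We take $n$ large in terms of $\varepsilon$, so that $K$ exceeds every such factor that occurs.

PROPOSITION 1. *Let $c<n\le2c$ and $p\le m\le n/\gamma$. There is a randomized polynomial-time procedure, called a phase, with input $G,c,t,m$ and the following property. If $G$ has a $(t,m)$-pocket, then with probability at least $1/2$ it returns a set $Y$ with $|Y|\lesssim p$ such that every component of $G-Y$ has at most $\max\{c,n-m/2\}$ vertices.*

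PROOF OF THEOREM 1. Apply Theorem 3 with $\eta=1/4$ and treat the resulting components separately. Their optima sum to at most $\mathrm{opt}(G,c)$. Each has at most $2c$ vertices, so after any further deletions it contains at most one oversized component.

Consider such an oversized component, with $n$ vertices, and call $n-c$ its *excess*. If $n$ is bounded in terms of $\varepsilon$, use enumeration. Otherwise let $X$ be an optimal solution for the component, and let $Z$ be the complement of a largest component left by $X$. Put $t=|X|$ and $m=|Z|$. Then $(X,Z)$ is a pocket, and $m$ is at least the excess. We can halve the excess with $\lesssim\gamma t$ deletions, as follows.

- If $m<p$, delete any $n-c$ vertices.
- If $m\ge p$ and $m>n/\gamma$, apply Theorem 3 with capacity $n-m$ and $\eta=m/(4n)$. This costs $O(\gamma t\log n)$ and leaves components of size at most $(n-m)/(1-m/(2n))\le n-m/2$.
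- Otherwise apply Proposition 1.

We try all pairs $(t,m)$ and take the smallest set found that halves the excess. Repetition makes the failure probability negligible, and the first option is always available. After $O(\log c)$ steps the excess is gone. The total ratio is $c^{1/4+\varepsilon}$ times a power of $\log c$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. □

## 3 Routing procedures

Throughout sections 3 and 4 the hypotheses of Proposition 1 hold, and $(X,Z)$ is a fixed pocket, unknown to the algorithm. Notice that $\lambda\ge1$.

### 3.1 Deletions and sinks

The phase maintains a deleted set $Y$. A vertex is *live* if it lies in a component of $G-Y$ with more than $c$ vertices, and *dead* otherwise. There is at most one live component. The phase stops and returns $Y$ as soon as at least $m/2$ vertices are dead.

Vertices are deleted in two ways.

- A *thinning* deletes at most $p$ vertices. There will be $O(\ln^6n)$ thinnings.
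- A *paid cut* is a set $Y'$ of at most $2p$ vertices whose deletion kills at least $\max\{1,\lambda|Y'|\}$ live vertices.

The paid cuts before the last one have total size at most $m/(2\lambda)=p/2$. Hence $|Y|=O(p\ln^6n)$ at all times. It remains to design the phase so that it reaches its stopping condition.

At the start, make each vertex a *sink* independently with probability $p(\ln n)^9/n$. Let $R$ be the set of sinks. With probability at least $2/3$, both of the following hold.

(a) For every $Y$ with $|Y|\le p\ln^7n$, each component of $G-Y$ with more than $n/2$ vertices contains a sink.

(b) The set $X^+=X\cup(R\cap Z)$ has size $\lesssim t$.

Indeed, (a) fails with probability at most $(n+1)^{p\ln^7n}e^{-p(\ln n)^9/2}$. Part (b) follows from Markov's inequality and $pm/n\le t$. We assume (a) and (b) from now on. Every path from $Z$ to a sink meets $X^+$.

### 3.2 Flows to the sinks

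The *load* of a vertex is the total flow on the paths containing it, including those that start or end there.

Give the live vertices supplies $a(v)$ of total at most $p$. Compute a maximum flow to the sinks in the live graph, with all loads at most 1. A minimum cut consists of saturated supplies and a vertex set $Y'$. The set $Y'$ separates the set $A$ of the other supply vertices from the sinks, and $|Y'|\le a(A)\le p$. By (a), deleting $Y'$ kills $A$. Every supply vertex outside $A$ sends its full supply.

To *thin* a nonempty set $H$, give each live vertex of $H$ supply $p/|H|$ and delete the resulting set $Y'$.

LEMMA 1. *After $H$ has been thinned, the number of live vertices in $H\cap Z$ is $\lesssim|H|/\gamma$.*

PROOF. Each of these vertices sent $p/|H|$ units through $X^+$, which carries $\lesssim t$ units. □

A *weighting* is a function $\omega$ from the live vertices to $[0,1]$. Its *mass* is $|\omega|=\omega(V)$. For $|\omega|\le m$, to *route* $\omega$ means to use the supplies $\omega/\lambda$. Either all supplies are sent, or $A\neq\emptyset$ and $|Y'|\le|A|/\lambda$, so that $Y'$ is a paid cut.

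THEOREM 4 (CHEN *et al.*, 2007). *Suppose that nonnegative vertex supplies can be sent to a set of $k$ sinks with all loads at most 1. Then one can find, in polynomial time, vertex-disjoint trees rooted at sinks that cover all vertices of positive supply, each tree having total supply at most $1+\ln k$.*

LEMMA 2 (SPLITTING). *Given a weighting $\omega$, one can find in polynomial time either a paid cut, or a partition of its support into pieces of mass $\lesssim\max\{m,|\omega|\}/p$, of which $\lesssim t$ meet $Z$. In the second case*
$$\omega(Z)\lesssim\max\{m,|\omega|\}/\gamma. \tag{1}$$

PROOF. Scale $\omega$ down to mass $m$ if necessary, and route it. If this succeeds, use the trees of Theorem 4 as pieces. Each has $\omega$-mass $\lesssim\lambda\max\{1,|\omega|/m\}$. A tree meeting $Z$ contains a vertex of $X^+$, so there are $\lesssim t$ such trees. This also gives (1). □

### 3.3 Short paths

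Put $\ell=\lceil24\lambda\ln n\rceil$. A path is *short* if it has at most $\ell$ vertices. When vertices have lengths, the length of a path includes both its ends.

LEMMA 3. *There is a number $\kappa=O(\ln^2n)$ with the following property. Given a weighting with $|\omega|\le m$, one can find in polynomial time either a paid cut, or a flow on short paths of the live graph such that all loads are at most $\kappa$, each $v$ sends $\omega(v)/\lambda$, and at least half of the flow of each $v$ ends outside $Z$.*

PROOF. Put $a=\omega/\lambda$. Require each $v$ to send $a(v)$ along short paths, with at most $a(v)/(2m)$ ending at any one vertex, and minimize the largest load. This is a linear program of polynomial size, with arc variables indexed by the source and the position on the path. If its value is at most $\kappa$, we are done, since $|Z|=m$.

Otherwise we find lengths $z\ge0$, a number $\rho>0$ and a nonempty set $A$ such that

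(i) each $v\in A$ reaches fewer than $2m$ vertices by short paths of $z$-length less than $\rho$;

(ii) $8z(V)\ln n/\rho\le a(A)/2$.

If some $v$ reaches fewer than $2m$ vertices by short paths, take $z=0$, $\rho=1$ and $A=\{v\}$. If not, duality gives $z\ge0$ with $z(V)=1$ and $\sum_va(v)\rho_v>\kappa$. Here $\rho_v\le1$ is the $2m$-th smallest $z$-distance from $v$ along short paths. The terms with $\rho_v<1/n$ contribute at most 1. Group the others by powers of two. If $\kappa$ is a sufficiently large multiple of $\ln^2n$, then some $A=\{v:\rho_v\ge\rho\}$ has $\rho\,a(A)\ge16\ln n$, as required.

Put $x(u)=z(u)/\rho+1/\ell$. Choose $v\in A$, let $\mathrm{dist}$ denote $x$-distance from $v$, and for $0\le s\le1$ define
$$S_s=\{u:\mathrm{dist}(u)\le s\},\qquad B_s=\{u:\mathrm{dist}(u)-x(u)\le s<\mathrm{dist}(u)\}.$$
Then $v\in S_s\cup B_s$, all outside neighbours of $S_s$ lie in $B_s$, and $|S_s|<2m$ by (i).

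The function $\mathrm{vol}(s)=1/\ell+\int_0^s|B_\tau|\,d\tau$ is at most $n+1$, and at most $2x(S_s\cup B_s)$. Considering the growth of its logarithm gives an $s$ with $|B_s|\le3\ln n\cdot\mathrm{vol}(s)$. By the choice of $\ell$,
$$|B_s|\le\frac{8\ln n}{\rho}\,z(S_s\cup B_s)+\frac{|S_s|}{3\lambda}.$$

Remove $S_s\cup B_s$ and repeat in the remaining graph, until $A$ is exhausted or the union $S$ of the sets $S_s$ has at least $m$ vertices. Then $|S|<3m$. By (ii), the union $Y'$ of the sets $B_s$ satisfies
$$|Y'|\le a(A)/2+|S|/(3\lambda)\le2p.$$
As $2m\le c$, deleting $Y'$ kills $S\cup Y'$. This set contains $A$ or has at least $m$ vertices. In either case it has at least $\lambda a(A)$ vertices. Thus $Y'$ is a paid cut. □

## 4 The phase

We first describe two ways of making new weightings from old ones. Their quality is measured on a set $Z_0\subseteq Z$, chosen in the analysis, by
$$\sigma(\omega)=\omega(Z_0),\qquad\Phi(\omega)=\sigma(\omega)^2/|\omega|.$$
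Notice that $\Phi(\omega)\le\sigma(\omega)\le n$.

### 4.1 Cells, hubs and the product operation

A *cell system* with parameters $(D,b)$ is an indexed family of vertex sets, called cells. Each cell has at most $D$ vertices, and each vertex lies in at most $b$ cells.

The system *serves* a set $Z_1\subseteq Z$ with parameters $(r,T)$ if one can mark at most $T$ cells so that each vertex of $Z_1$ lies in at least $r$ marked cells. We then *assign* exactly $r$ of these cells to each vertex of $Z_1$, and put
$$d=\frac{mr}{T},\qquad Q=\frac{d^2r}{Db}.$$

A *hub system* gives each vertex $v$ in its domain a set $C_v\subseteq V$ of *hubs*. It has *degree* at most $L$ if no vertex belongs to more than $L$ of these sets.

LEMMA 4. *Let a cell system serve $Z_1$, where $|Z_1|\gtrsim m$. Let $(C^a_v)$, $a=1,\dots,N$, be hub systems defined on $Z_1$, with $N\lesssim1$, and let $M_1,\dots,M_N$ be vertex sets. There is a set $Z_0\subseteq Z_1$ with $|Z_0|\ge|Z_1|/2$ such that:*

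*(i) each $v\in Z_0$ has at least $r/2$ assigned cells that are rich, that is, assigned to $\gtrsim d$ vertices of $Z_0$;*

*(ii) for every $a$, each nonempty set $U\subseteq M_a\cap\bigcup_{v\in Z_0}C_v^a$ meets $C_v^a$ for $\gtrsim|U|m/|M_a|$ vertices $v\in Z_0$.*

PROOF. Call a marked cell poor once it is assigned to fewer than $r|Z_1|/(8T)$ remaining vertices. Apply the following rules as long as possible.

1. Remove a vertex with more than $r/2$ poor assigned cells.
2. Let $U\subseteq M_a$ be a nonempty set of hubs of remaining vertices in system $a$. If fewer than $|U||Z_1|/(4N|M_a|)$ remaining vertices have a hub in $U$, remove those vertices.

Counting the assignments of each cell at the moment it becomes poor shows that rule 1 removes at most $|Z_1|/4$ vertices. For each $a$, an element of $M_a$ occurs in at most one application of rule 2. So that rule also removes at most $|Z_1|/4$ vertices. □

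We now define the *product* of a weighting with $|\omega|\ge m$ and a cell system with $D\le m$.

Distribute the cells independently and uniformly over $J=\lceil b|\omega|/m\rceil$ batches. In each batch the expected sum of the masses $\omega(A)$ of its cells $A$ is at most $m$, and each vertex lies in at most one cell in expectation. By Chernoff's bound, for a suitable $\beta=O(\ln n)$, all the functions
$$\omega_{\mathcal B}=\frac1\beta\sum_{A\in\mathcal B}\omega\cdot\mathbf 1_A\qquad(\mathcal B\text{ a batch})$$
are weightings of mass at most $m$, with probability at least $1/2$. (Here $b$ is polynomial in $n$, as it will be in all our systems.) Repeat until this holds, and route each $\omega_{\mathcal B}$ separately.

Suppose that no paid cut is found. Each pair $(v,A)$ with $v\in A$ then sends $\omega(v)/(\beta\lambda)$ units. Let $\varphi_A(w)$ be the flow through $w$ of the pairs belonging to $A$. For every vertex $w$ and every integer $1\le r\le b$, output the weighting
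$$\omega'(v)=\min\Bigl\{1,\ \frac1r\sum_{A\ni v}\varphi_A(w)\Bigr\}.$$

LEMMA 5 (PRODUCT). *If $Z_0$ consists of live vertices and satisfies Lemma 4(i), then one of the outputs satisfies*
$$\sigma(\omega')\gtrsim\frac{\gamma d}{m}\,\sigma(\omega),\qquad\Phi(\omega')\gtrsim\frac{\gamma^2Q}{m}\,\Phi(\omega).$$

PROOF. Use the value of $r$ with which the system serves $Z_1$. Within one batch the numbers $\varphi_A(w)$ sum to at most 1. Hence
$$|\omega'|\le JD/r\le2bD|\omega|/(mr).$$

Consider the pairs $(v,A)$ with $v\in Z_0$ and $A$ a rich cell assigned to $v$. They send $\gtrsim r\sigma(\omega)/\lambda$ units, all of which meet $X^+$. So for some $w\in X^+$,
$$\sum_{A\text{ rich}}\varphi_A(w)\gtrsim\frac{r\sigma(\omega)}{\lambda t}=\frac{r\gamma\,\sigma(\omega)}{m}.$$
For $v\in Z_0$, the value $\omega'(v)$ is at least the average of $\varphi_A(w)$ over its $r$ assigned cells, since that average is at most 1. Summing over $Z_0$ gives $\sigma(\omega')\gtrsim(d/r)\sum_{A\text{ rich}}\varphi_A(w)$. Both claims follow. □

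### 4.2 Constructing the systems

Put $\Delta_j=2^jn/p$ for $j=0,1,\dots,j^*$, where $j^*$ is the first index with $\Delta_{j^*}\ge n$. For each $j$ we perform one *run*, described next.

Let $\mathcal F$ be the set of powers of two in $[1/(8n),1]$. Define the *quotas* of run $j$ by
$$q_f=\max\Bigl\{\frac{n^2}{pm\Delta_jf^2},\ \frac{\gamma^2\lambda}{Kf}\Bigr\}\qquad(f\in\mathcal F). \tag{2}$$

A *fan* of $v$ is a flow of value 1 along short paths of $G$ starting at $v$. A vertex $u$ is *$f$-full* if at least $q_f$ of the fans built so far in this run put load more than $f/2$ on it. If $u$ is $f$-full for some $f$, let $\mathrm{cap}(u)=f/2$ for the least such $f$. Otherwise $u$ has no capacity. Every new fan will respect these capacities.

Consequently, at most $\lceil q_f\rceil\le2q_f$ fans put load more than $f/2$ on any one vertex. A fan has total load at most $\ell$, and there will be at most $n$ fans. So the set $F_f$ of $f$-full vertices always satisfies
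$$|F_f|\le\frac{2n\ell}{fq_f}. \tag{3}$$

Initially every vertex $v$ is *active* and has $I_v=V$. Throughout the run, dead vertices are removed from all sets $I_v$. The *degree* of $u$ is the number of active $v$ with $u\in I_v$. While some degree exceeds $\Delta_j$, perform the following *round*.

1. Let $\Delta$ be the power of two for which the largest degree lies in $(\Delta/2,\Delta]$. Let $H$ be the set of vertices of degree more than $\Delta/2$. Put $\nu=|H|\Delta/(16n)$, and thin $H$.
2. Process the active vertices $v$ one by one. The *targets* of $v$ are the vertices of $H\cap I_v$. Compute a maximum flow from $v$ to its targets along short paths of $G$, respecting the capacities, with at most $1/\nu$ ending at each target.
   - If its value is at least 1, scale it to a fan and make $v$ inactive.
   - Otherwise the dual program gives $0\le z\le1$ on the vertices with a capacity and $y\ge0$ on the targets, such that
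   $$\sum_u\mathrm{cap}(u)z(u)+\frac1\nu\sum_hy(h)<1 \tag{4}$$
   and $z(P)+y(h)\ge1$ for every short path $P$ from $v$ to a target $h$. Record $z$, and remove from $I_v$ all targets with $y(h)<1/2$.

After a round, each active vertex has fewer than $2\nu$ targets left. The degrees in $H$ then sum to at most $|H|\Delta/8$, so at most $|H|/4$ of them still exceed $\Delta/2$. Thus a run has $O(\ln^2n)$ rounds.

The run yields two kinds of cell systems.

- For each round and each $f\in\mathcal F$, the *target system* has a cell for every $h\in H$ that survived the thinning. The cell consists of the vertices whose fan was built in this round and delivers an amount in $(f/2,f]$ to $h$.
- For each $f\in\mathcal F$, the *transit system* has a cell for every vertex $u$. The cell consists of the vertices whose fan puts a load in $(f/2,f]$ on $u$.

LEMMA 6. *The vertices of $Z$ that receive a fan in a run can be distributed over its cell systems so that each system serves its share, with the following parameters.*

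*(i) For a target system, $D=\Delta$, $b\lesssim r$ and $d\gtrsim\Delta\gamma m/n$.*

*(ii) For a transit system, $D=2q_f$, $b\lesssim\lambda r$ and $d\gtrsim m/(tf)$.*

PROOF. For a system with parameter $f$, put $r=\lceil1/(4|\mathcal F|f)\rceil$. Let $v\in Z$ have a fan.

Suppose that at least half of the fan ends in $Z$. Targets receiving at most $1/(4n)$ account for at most $1/4$. So for some $f$, the vertex $v$ lies in at least $r$ target cells with $h\in Z$. Mark all cells with $h\in Z$. By Lemma 1, $T\lesssim|H|/\gamma$. The cells have size at most $\Delta$, and $b\le2/f$. Since $f<2/\nu$, we get $d\gtrsim m\nu\gamma/|H|\gtrsim\Delta\gamma m/n$.

Otherwise the fan puts total load more than $1/2$ on $X$. In the same way, for some $f$, the vertex $v$ lies in at least $r$ transit cells with $u\in X$. Mark all cells with $u\in X$. Then $T=t$, $b\le2\ell/f$ and $D=2q_f$. □

The run also yields hub systems, defined on the vertices that are still active at its end.

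- The *inner system* has $C_v=I_v$. Its degree is at most $\Delta_j$.
- Fix a round, a value $f\in\mathcal F$ and a power of two $\zeta\in[1/(4\ell),1]$. For each $v$, take the vertices $u$ that had $\mathrm{cap}(u)=f/2$ and $z(u)\in(\zeta/2,\zeta]$ when $v$ was processed in this round. By (4) there are at most $4/(f\zeta)$ of them. For a power of two $L$, let $H'$ be the set of vertices taken more than $L/2$ and at most $L$ times. Restricting the sets taken to $H'$ gives a *boundary system*.

A boundary system has degree at most $L$, and
$$|H'|\le\frac{8n}{f\zeta L},\qquad|H'|\le|F_f|. \tag{5}$$
The run ends by thinning each nonempty set $H'$. There are $O(\ln^5n)$ thinnings per run and $O(\ln n)$ runs, as announced in section 3.1.

### 4.3 The hub operation

Let $|\omega|\le m$, and suppose that Lemma 3 returns a flow. Take a hub system $(C_v)$ of degree at most $L$ and an integer $k\le\ell$. On each flow path starting at a vertex $v$ of its domain, *select* the first $k$ vertices that lie in $C_v$, or all of them if there are fewer.

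Let $\psi(u)$ be $1/\kappa$ times the flow on the paths on which $u$ is selected, so that $\psi\le1$. For live $v$ put
$$\omega'(v)=\max\{\psi(u):u\in C_v\},$$
with value 0 if $C_v$ is empty or undefined. Then
$$|\omega'|\le Lk|\omega|/\lambda. \tag{6}$$

For the analysis, let $M=X$ for the inner system. For a boundary system, let $M$ be the set of live vertices in $H'\cap Z$, so that $|M|\lesssim|H'|/\gamma$ by Lemma 1.

LEMMA 7 (HUB OPERATION). *Suppose that $\gamma\ge Kt$. Let $Z_0$ consist of live vertices that are active at the end of run $j$, and let it satisfy Lemma 4(ii) for the hub systems of that run and the sets $M$ above. Then, for some hub system of the run and some $k$,*
$$\sigma(\omega')\gtrsim Kt\,\sigma(\omega),\qquad\Phi(\omega')\gtrsim\frac{\gamma^2}{\lambda\Delta_j}\,\Phi(\omega).$$

PROOF. Let $\psi_0$ be the part of $\psi$ that comes from sources in $Z_0$ and lies on $M$. Apply Lemma 4(ii) to the level sets $\{u:\psi_0(u)>s\}$ and integrate over $s$. For $M\neq\emptyset$ this gives
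$$\sigma(\omega')\gtrsim\frac m{|M|}\,\psi_0(M). \tag{7}$$

Consider a flow path from $v\in Z_0$ that ends outside $Z$. Such paths carry at least $\sigma(\omega)/(2\lambda)$ units. Let $w$ be the first vertex of the path in $X$. The initial segment up to $w$ is short and consists of live vertices of $Z$. If $w\in I_v$, attribute the path to the inner system.

Otherwise $w$ was removed from $I_v$ as a target in some round. The segment therefore has length more than $1/2$ for the vector $z$ recorded then. Vertices with $z(u)\le1/(4\ell)$ contribute at most $1/4$. Let $N'\lesssim1$ be the number of boundary systems per round. For one of them, the segment contains at least $k=\lceil1/(4N'\zeta)\rceil$ vertices of $C_v$. Attribute the path to that system.

Some system is attributed $\gtrsim\sigma(\omega)/\lambda$ units. We distinguish two cases.

CASE 1: it is the inner system. Take $k=\ell$. By (7), $\sigma(\omega')\gtrsim m\sigma(\omega)/(t\lambda)=\gamma\sigma(\omega)$. By (6), $|\omega'|\lesssim\Delta_j|\omega|$. Both claims follow from $\gamma\ge Kt$ and $\lambda\ge1$.

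CASE 2: it is a boundary system. Take $k$ as above, so that $k\gtrsim1/\zeta$. On each attributed path all $k$ selected vertices lie in $M$. By (7),
$$\frac{\sigma(\omega')}{\sigma(\omega)}\gtrsim\frac{km\gamma}{\lambda|H'|}=\frac{kp\gamma}{|H'|}.$$
By (3), (5) and the second term of (2), this ratio is
$$\gtrsim\frac{p\gamma fq_f}{n\lambda}\ge\frac{p\gamma^3}{nK}\ge K^3t .$$
Using (6), both bounds in (5), then (3) and the first term of (2), we obtain
$$\frac{\Phi(\omega')}{\Phi(\omega)}\gtrsim\frac{k\lambda p^2\gamma^2}{L|H'|^2}\gtrsim\frac{\lambda p^2\gamma^2f}{n|F_f|}\gtrsim\frac{p^2\gamma^2f^2q_f}{n^2}\ge\frac{\gamma^2}{\lambda\Delta_j}.\qquad\square$$

### 4.4 The algorithm

To *refine* a cell system, apply Lemma 2 to the indicator of each cell and replace the cell by its pieces. The *basic system* is the refinement of the system whose only cell is the set of live vertices.

After choosing the sinks, the phase proceeds in two stages.

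**Stage 1.** Perform the runs $j=0,\dots,j^*$.

**Stage 2.** Take the basic system and all cell systems of stage 1, restricted to the live vertices. Refine each of them three times, keeping all versions. Start with the indicator of the set of live vertices and the indicators of all cells. Apply all sequences of at most $6\lceil1/\varepsilon\rceil+6$ of the following operations:

- restriction of a weighting to one piece from Lemma 2;
- the product with a cell system, where it is defined;
- the hub operation, where it is defined.

Apply Lemma 2 to every weighting obtained. Whenever a paid cut is found, delete it and restart stage 2. If stage 2 ends without finding one, report failure.

Each operation has polynomially many outputs, and the sequences have constant length. Each restart kills a vertex, so we allow at most $n$ restarts. We cap each random choice of batches at $n$ attempts, which adds $o(1)$ to the failure probability. Hence the running time is polynomial for fixed $\varepsilon$.

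### 4.5 Analysis

PROOF OF PROPOSITION 1. Suppose that stage 2 ends without a paid cut, while more than $m/2$ vertices of $Z$ are live. We derive a contradiction. Inequality (1) now holds for every weighting and every cell constructed.

The basic system serves the live part of $Z$ with $b=r=1$, $T\lesssim t$ and $D\lesssim n/p$. Therefore it has
$$d\gtrsim\frac mt,\qquad Q\gtrsim\frac{m^2p}{t^2n}=\Delta_0\Bigl(\frac{\gamma m}n\Bigr)^2. \tag{8}$$

CASE 1: $pm\ge nK$.

The cells of the basic system have at most $m$ vertices. Choose $Z_0$ by Lemma 4, for this system and no hub systems. Start with the indicator of the live vertices, which has $\Phi\gtrsim m^2/n$, and hence $\Phi\ge1/n$. Apply Lemma 5 as long as the mass is at least $m$.

Each application multiplies $\sigma$ by $\gtrsim\gamma/t$ and $\Phi$ by $\gtrsim\gamma^4\lambda/n\ge K^4$. Since $\Phi\le n$, the mass falls below $m$ within $\lceil2/\varepsilon\rceil$ steps.

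Let $\omega$ be the last weighting of mass at least $m$, and let $\omega'$ be its successor. By (1), $\sigma(\omega)\lesssim|\omega|/\gamma$. Hence $\sigma(\omega)\gtrsim\gamma\Phi(\omega)\gtrsim\gamma m^2/n$, and
$$\sigma(\omega')\gtrsim\frac{\gamma^2m^2}{tn}=\frac{\gamma^4\lambda}n\cdot\frac m\gamma\ge K^4\,\frac m\gamma .$$
This contradicts (1) for $\omega'$.

CASE 2: $pm<nK$.

Now $\gamma^2t^2\le pm<nK$, and $\gamma^4\ge nK^4$ gives $\gamma\ge Kt$. We proceed in three steps.

*Step 1: choosing the systems.* For a live $v\in Z$, let $j(v)$ be the first run in which $v$ receives no fan. It exists because run $j^*$ has no rounds. If $j(v)=0$, associate the basic system with $v$. Otherwise associate the system given by Lemma 6 for run $j(v)-1$. There are $\lesssim1$ possibilities. So some set $Z_1$ of $\gtrsim m$ live vertices of $Z$ has a common value $j$ and a common cell system.

This system has $d\gtrsim m/t$, by (8), Lemma 6 and $\Delta\ge n/p$. Some marked cell contains $\gtrsim d$ vertices of $Z_1$, so (1) gives $d\lesssim\max\{m,D\}/\gamma$. As $m/t\ge Km/\gamma$, it follows that
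$$D>m,\qquad D\gtrsim\gamma d. \tag{9}$$

We claim that
$$Q\gtrsim\Delta_j(\gamma m/n)^2. \tag{10}$$
For the basic system this is (8). For a target system it follows from Lemma 6(i) and $\Delta>\Delta_{j-1}=\Delta_j/2$.

For a transit system, (9) gives $q_f\gtrsim\gamma m/(tf)=\gamma^2\lambda/f$. So the maximum in (2), for run $j-1$, is attained by its first term. Lemma 6(ii) then gives
$$Q\gtrsim\frac{m^2}{t^2f^2q_f\lambda}=\frac{m^2p^2\Delta_{j-1}}{t^2n^2}=\Delta_{j-1}\Bigl(\frac{\gamma m}n\Bigr)^2 .$$
This proves (10).

*Step 2: refining the cells.* We may replace $D$ by $\min\{D,n\}$. Refine the system while $D>m$, and mark those pieces of marked cells that meet $Z$.

A refinement keeps $b$ and $r$, multiplies $D$ by $\lesssim1/p$, and multiplies $T$ by $\lesssim t$. So it multiplies $Q$ by $\gtrsim p/t^2=\gamma/t\ge K$. By (9) there is at least one refinement. Since $m\ge p\ge n^{1/4}K$, there are at most three. The final system serves $Z_1$ and has
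$$D\le m,\qquad Q\gtrsim\frac{\Delta_j\gamma^3m^2}{n^2t}. \tag{11}$$

Choose $Z_0$ by Lemma 4, for this system and the hub systems of run $j$. The indicator $\omega$ of a rich cell has $\Phi(\omega)\gtrsim d^2/D\ge Q$. By (11) and $\Delta_j\ge n/p$, we have $Q\gtrsim\gamma^4\lambda^2/n\ge K^4\lambda$. Thus
$$|\omega|\le m,\qquad\Phi(\omega)\ge\lambda. \tag{12}$$

*Step 3: increasing the potential.* Let $\omega$ satisfy (12), so that $\sigma(\omega)\ge\lambda$. Lemma 7 gives a weighting $\omega_1$ with $\sigma(\omega_1)\gtrsim Kt\lambda=Km/\gamma$. By (1), $|\omega_1|\ge m$.

Lemma 5 therefore applies to $\omega_1$ and the refined system. It gives a weighting $\omega_2$ with
$$\frac{\Phi(\omega_2)}{\Phi(\omega)}\gtrsim\frac{\gamma^2}{\lambda\Delta_j}\cdot\frac{\gamma^2}m\cdot\frac{\Delta_j\gamma^3m^2}{n^2t}=\frac{\gamma^8}{n^2}\ge K^8 .$$

While the mass exceeds $m$, pass to the piece from Lemma 2 with the largest value of $\sigma$. Each such step multiplies $\Phi$ by $\gtrsim p/t^2\ge K$, and at most three steps are needed.

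In at most five operations we have thus obtained another weighting satisfying (12), with $\Phi$ larger by a factor of at least $K$. After $\lceil1/\varepsilon\rceil+1$ repetitions, all of which stage 2 performs, we have $\Phi>n$. This is impossible.

Hence the phase reaches its stopping condition, and $|Y|\lesssim p$ by section 3.1. □

## 5 A conditional lower bound

We need only the following special case of the Dense versus Random conjecture for hypergraphs (CHLAMTÁČ *et al.*, 2017).

CONJECTURE. *For every fixed $h\ge3$ and every sufficiently small $\delta>0$, no randomized polynomial-time algorithm distinguishes, with high probability, between the following $h$-uniform hypergraphs on $N$ vertices:*

*(i) a random hypergraph, containing each edge independently with probability $N^{2-h}$;*

*(ii) an arbitrary hypergraph in which some set of at most $\sqrt N$ vertices contains at least $N^{1-\delta}$ edges.*

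PROOF OF THEOREM 2. Suppose that DG has an $O(c^{1/4-\varepsilon})$-approximation, where we may take $\varepsilon$ small. Put $\delta=\varepsilon/2$ and $h=\lceil1/\delta\rceil$. In case (i) there are at most $N^2$ edges with high probability. So we answer (ii) whenever there are more.

Otherwise construct $G$ as follows. Take a clique on the $N$ vertices, and add for each edge of the hypergraph a vertex adjacent to its $h$ members. Put $c=|V|-\lceil N^{1-\delta}\rceil\le2N^2$.

In case (ii), deleting at most $\sqrt N$ clique vertices isolates at least $\lceil N^{1-\delta}\rceil$ vertices. So $\mathrm{opt}(G,c)\le\sqrt N$, and the algorithm finds a feasible set of size $O(N^{1-2\varepsilon})$.

In case (i), put $s=\lfloor N^{1-2\delta}\rfloor$ and $k=\lceil s\ln N\rceil$. A fixed set of $s$ vertices contains at most one edge in expectation, so it contains at least $k$ edges with probability at most $1/k!$. Since $N^s/k!\to0$, with high probability no set of $s$ vertices contains $k$ edges. After any $s$ deletions, the component containing the rest of the clique then misses at most $s+k<N^{1-\delta}$ vertices of $G$. Hence $\mathrm{opt}(G,c)>\lfloor N^{1-\varepsilon}\rfloor$.

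The algorithm, repeated to reduce its error probability, distinguishes the two cases. □

## 6 Conclusions and summary

We have shown that DG, with the capacity as part of the input, can be approximated within $O(c^{1/4+\varepsilon})$ in randomized polynomial time for every fixed $\varepsilon>0$. The capacity is respected exactly. This upper bound is unconditional, whereas the optimality of its exponent rests on the conjecture of section 5.

The degree of the running time depends on $\varepsilon$, and we make no claim of practical efficiency. The proof uses unit deletion costs and allows any number of components. It would be interesting to know whether the exponent $1/4$ can also be reached with arbitrary costs, or when the components must be packed into two blocks of equal size.
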